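# Where Does Feature Reweighting Take a Flow-Matching Critic?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A flow-matching critic can change its prediction with all features frozen, by adjusting the gains that multiply the interpolant. Agrawalla, Nauman and Kumar proposed this *feature reweighting* as the source of such critics' plasticity. We determine what it computes in their linear model. The gains regress the features on the target, and integration inverts that regression. The result is a *reverse regression*, which gives a feature more weight the less it agrees with the target. We then add bootstrapping. With a frozen feature, the equilibria of on-policy TD stay bounded in the number $K$ of integration steps if the feature's autocorrelation exceeds the discount. Below that threshold an equilibrium grows like $\log K$, even with zero reward. When everything is trained, the usual TD solution is the unique equilibrium and is locally stable for every $K$, noise scale, learning rate and target period. Global convergence nevertheless fails. In a one-state MDP with positive reward, training can be attracted to a cycle of negative value estimates.

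## 1 Introduction

Flow-matching critics obtain a Q-value by numerically integrating a learned velocity field [1]. To explain why they cope well with moving TD targets, Agrawalla, Nauman and Kumar [2] introduced a linear model in which each integration step has a feature and a scalar gain. Their Theorem 6.1 shows that the gains alone can move the prediction. It does not say where the prediction goes, or what happens when it is fed back into the target.

***So where does it go?*** Take two integration steps and noise of unit variance. Train the critic on a representable target $\phi$ of unit norm and freeze the features. Now change the target to $-\phi$ and train the gains. The prediction converges to $2\phi$.

The cause is that the interpolant contains the target. A gain therefore multiplies the *target* during training, but multiplies the *prediction* during inference. Training fits the relation "feature $\approx$ slope $\times$ target", and integration solves it for the target.

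We prove four results. **First**, we compute the limit of feature reweighting (Theorem 4.1). Test-time recovery, the other mechanism of [2], forces the reweighted critic to overshoot. **Second**, we locate the threshold at which bootstrapping makes the overshoot unbounded (Theorem 5.1). **Third**, we prove that on-policy TD with all parameters trained is always locally stable (Theorem 6.1). **Fourth**, we show that it need not converge globally, even with one state (Theorem 6.2).

## 2 Related Work

**Theory of flow-matching critics.** The closest work is [2], from which we take the model, its unrolled predictor and its gradient flow. That analysis treats the target as external. Contraction results for distributional flow critics, such as [3], concern exact regression over unrestricted fields with exact integration. They do not cover frozen or partly trained parameters. The analysis of feature evolution in [4] concerns monolithic ReLU critics. We know of no earlier convergence or non-convergence theorem for TD in the model of [2].

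**Stability of TD learning.** Tsitsiklis and Van Roy [5] proved that on-policy linear TD converges, and designed a nonlinear approximator for which it diverges. Our counterexample uses the given architecture of [2], whose outputs are linear in the input and whose only equilibrium is the linear TD solution. Gordon [6] showed that a fitting step which exaggerates differences between targets can break value iteration. Theorem 5.1 quantifies such an effect for dense velocity supervision.

**Related work beyond TD learning.** Regressing a measurement on the quantity of interest and inverting the fit is the classical calibration estimator [7, 8]. Our contribution is to show that feature reweighting computes it. The stability proof follows the small-gain idea [9], and the cycle construction uses standard slow–fast perturbation arguments.

## 3 Preliminaries, Notation, and Setup

Let $(x,r,x')$ be a random transition with finite second moments, where $x\in\mathbb R^d$ encodes a state-action pair and $\mathbb E[xx^\top]\succ0$. Sampling is **on-policy**: $x'$ has the same law as $x$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\Pi$ for projection onto linear functions of $x$, and $f'=f(x')$. The discount is $\gamma\in(0,1)$.

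**The linear flow critic** ([2], Appendix E). Fix $K\ge2$ and let $t_k=k/K$ for $0\le k<K$. The noise $z$ is independent of the transition, with mean zero and variance $\sigma^2>0$. Slice $k$ has weights $u_k\in\mathbb R^d$ and a gain $v_k\in\mathbb R$. The prediction $f$ is defined by
$$\psi^0=z,\qquad \psi^{k+1}=\psi^k+\tfrac1K\big(u_k^\top x+v_k\psi^k\big),\qquad f=\mathbb E_z\psi^K .$$
Given a target $y$, slice $k$ has loss
$$\mathcal L_k=\mathbb E\big[\big(u_k^\top x+v_k((1-t_k)z+t_ky)-(y-z)\big)^2\big].$$
Training is the gradient flow $\dot u_k=-\eta_u\nabla_{u_k}\mathcal L_k$, $\dot v_k=-\eta_v\partial_{v_k}\mathcal L_k$. In TD learning, $y=r+\gamma\bar f'$, where $\bar f$ is a copy of $f$ refreshed every $P$ units of time. The case $P=0$ means $\bar f=f$. No gradient passes through $y$.

**A change of coordinates.** Define
$$\phi_k=(1-t_k)u_k^\top x,\quad g_k=(1-t_k)(1-t_kv_k),\quad \alpha_k=\frac{K}{(k+1)(K-k)},\quad n_k=\frac{\sigma^2(1-t_k)^2}{t_k^2}.$$
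Note that $0<\alpha_k\le1$ and $\alpha_0=g_0=1$. We set $n_0=\infty$ and read ratios involving it as limits. The gain $v_0$ tends to $-1$ and never affects $f$, so we omit it.

> **Lemma 3.1 (Normal form).** Training slice $k\ge1$ minimizes
> $$J_k:=(1-t_k)^2\mathcal L_k=\|\phi_k-g_ky\|^2+n_k(1-g_k)^2,\tag{1}$$
> and training slice $0$ minimizes $J_0:=\|\phi_0-y\|^2$. The running estimates $\ell_k=\mathbb E_z\psi^k/t_k$, with $t_K=1$, satisfy
> $$\ell_1=\phi_0,\qquad \ell_{k+1}=\ell_k+\alpha_k(\phi_k-g_k\ell_k),\qquad f=\ell_K.\tag{2}$$
> Consequently
> $$f=\sum_kb_k\phi_k,\qquad\sum_kb_kg_k=1,\qquad b_k:=\alpha_k\prod_{j>k}(1-\alpha_jg_j)=\frac1{K-k}\prod_{j>k}\Big(1+\frac{v_j}K\Big).\tag{3}$$

By (1), $g_k$ is a ridge regression slope of the feature on the target. By (2), inference is an iterative solver for $g\ell=\phi$.

Perturbing the $k$-th velocity by $\xi_k$ changes the output by $(1-t_k)b_k\xi_k$. The smallest *test-time recovery factor* in Definition 5.1 of [2] is therefore
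$$\beta_K=\sum_k(1-t_k)|b_k|.$$

***Our goal.*** If the gains are held fixed, (1) and (3) show that $f=w^\top x$ obeys $\dot w=-2\eta_u\mathbb E[x(f-y)]$. This is exactly the flow of a monolithic linear critic. Every difference between the two critics thus comes from training the gains, and we want to know what that training does.

## 4 Feature Reweighting Computes a Reverse Regression

Fix a target $y$ with $q=\|y\|^2>0$ and freeze the features. Put $V(t)=t^2q+\sigma^2(1-t)^2$. By (1), the gains converge to
$$g_k=\frac{n_k+\langle\phi_k,y\rangle}{n_k+q},\qquad\text{that is,}\qquad v_k=\frac{\partial_tV(t_k)}{2V(t_k)}-\frac{t_k\langle\phi_k,y\rangle}{(1-t_k)V(t_k)}.\tag{4}$$

> **Theorem 4.1 (The limit of reweighting).** Let $f$ be the prediction with the gains (4).
>
> **(a) Arbitrary features.** For every $K$,
> $$\Big|\,\|f\|^2-\|y\|^2-\|y-f\|^2\Big|\le2\beta_K\,\frac{q+\sigma^2}{\sqrt q}\,\max_k\|y-\phi_k\|.$$
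>
> **(b) Many steps.** Suppose $\phi_k=\phi(t_k)$ for a continuous curve $\phi:[0,1]\to L^2$ with $\langle\phi(1),y\rangle>0$. As $K\to\infty$, we have $\beta_K\to0$ and
> $$f\to\frac{\|y\|^2}{\langle\phi(1),y\rangle}\,\phi(1).$$
>
> **(c) Pretrained features.** Suppose the features were frozen after full training on an earlier target $y_0$. Put $\phi=\Pi y_0\neq0$, $R=\|y_0-\phi\|^2$ and $c=\langle\phi,y\rangle$. Then $f=\Lambda_K\phi$. On the range $c<q-R$, the weight $\Lambda_K$ exceeds $1$ and is strictly *decreasing* in $c$ for fixed $q$ and $R$.
>
> If $R=0$, then $\Lambda_K\to q/c$ for $c>0$ and $\Lambda_K\to\infty$ for $c\le0$. If $R>0$ and $q\ne R$, then
> $$\Lambda_K\to\int_0^1\Big(\frac{R+(q-R)s^2}{q}\Big)^{\frac12\left(\frac{c}{q-R}-1\right)}ds .$$

The proof (Appendix B) uses only $\phi_k\in L^2$, so the frozen features may be outputs of a nonlinear network.

**Theorem interpretation.** A least-squares fit satisfies $\|f\|^2=\|y\|^2-\|y-f\|^2$. By (a), a reweighted critic with good test-time recovery nearly satisfies this identity with a plus sign. Its error is added to the size of the target.

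In (b), let $\theta$ be the angle between $\phi(1)$ and $y$. Least squares has norm $\|y\|\cos\theta$, whereas reweighting has norm $\|y\|/\cos\theta$. Reweighting tracks a positive rescaling of the feature exactly, which supports the intuition of [2] in that case. For $\theta>45^\circ$ it does worse than predicting zero.

> **Takeaway.** The gains can follow a change in the scale of the target. They respond to a change in its direction by inflating the old prediction.

## 5 When Can Frozen Features Support TD Learning?

Freeze $\phi_k=\phi$ for all $k$, with $\|\phi\|=1$. These are the features obtained by training on the representable target $\phi$. Every prediction now has the form $\lambda\phi$, starting from $\lambda=1$, and produces the target $y_\lambda=r+\gamma\lambda\phi'$.

Let $T_K(\lambda)\phi$ be the prediction after the gains are fitted to $y_\lambda$. The equilibria of TD learning correspond to the fixed points of the continuous map $T_K$. Let $\rho=\langle\phi,\phi'\rangle$ be the uncentered autocorrelation of the feature.

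> **Theorem 5.1 (Autocorrelation threshold).**
>
> **(a)** If $\rho>\gamma$, there is a $\lambda_0$, independent of $K$, such that $T_K(\lambda)<\lambda$ for $\lambda\ge\lambda_0$ and $T_K(\lambda)>\lambda$ for $\lambda\le-\lambda_0$.
>
> **(b)** If $\rho<\gamma$, put $p=\rho/\gamma$ and $L=-p/\log(1-p)$, with $L=1$ when $p=0$. Choose $\lambda_0\ge1$ such that $\|y_\lambda\|^2>\lambda\langle\phi,y_\lambda\rangle$ for all $\lambda\ge\lambda_0$, which is always possible. For each $\varepsilon\in(0,L)$ and all large $K$,
> $$T_K(\lambda)>\lambda\ \text{ on }[\lambda_0,(L-\varepsilon)\log K],\qquad T_K(\lambda)<\lambda\ \text{ on }[(L+\varepsilon)\log K,\infty).$$
> In particular, there is an equilibrium at $\lambda=(L+o(1))\log K$, whatever the reward.

**Theorem interpretation.** A least-squares backup multiplies a large weight by about $\gamma\rho$. For $\rho>0$, a reverse-regression backup multiplies it by about $\gamma/\rho$. When this exceeds one, only the finite number of integration steps stops the growth.

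With zero reward and $\rho<\gamma$ we may take $\lambda_0=1$. Iterating $T_K$ from the pretrained critic then carries the weight past $(L-\varepsilon)\log K$, although the true value is zero.

> **Takeaway.** If the frozen feature's autocorrelation is below the discount, more integration steps allow more value inflation.

## 6 Does TD Converge When Everything Is Trained?

### 6.1 Locally, always

> **Theorem 6.1 (Local stability).** For all $K\ge2$, $\sigma,\eta_u,\eta_v>0$ and $P\ge0$, on-policy TD learning has exactly one equilibrium. Its prediction is the linear TD solution $f_\star=\Pi(r+\gamma f_\star')$, and it is locally exponentially stable.

The difficulty is that the gains react to the part of the target that the features cannot represent. This feedback path is absent from a monolithic critic. We bound its strength by twice a weighted average of the numbers $1-g_k$. We then show that the Euler grid keeps this average at most $1/2$ (Lemma D.1).

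### 6.2 Globally, no

Consider the MDP with one state, one action, input $x=1$ and constant reward $r$. A monolithic linear critic converges to $r/(1-\gamma)$ from every initialization, for every target period.

> **Theorem 6.2 (A cycle in a one-state MDP).** Fix $\gamma\in(0,1)$ and $\sigma>0$, and let $P=1$. For all large $K$ there are $r>0$ and $\eta_u,\eta_v>0$ for which TD learning has an orbit of period two. Both values copied to the target critic along this orbit are negative. If $\gamma\le1/20$, the orbit is locally exponentially stable, so TD fails to converge from an open set of initializations.

Unequal learning rates are not essential. Unit rates, as in [2], give the same dynamics with input $x=\sqrt{\eta_u/\eta_v}$ and period $\eta_v$.

**Intuition.** Suppose the target alternates between $1$ and a negative number of slightly smaller magnitude. Fast gains absorb more of the error when the target is larger. The late features therefore drift toward the *smaller* target and become slightly negative. Facing the positive target, the gains amplify these negative features, as in Theorem 4.1. The resulting prediction is negative enough to recreate the negative target.

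> **Takeaway.** Trainable gains preserve the linear TD solution and its local stability. They do not preserve global convergence.

## 7 Discussion and Perspectives on Future Work

Our results do not conflict with the freezing experiments of [2], which leave the last two layers trainable. They suggest that those layers matter. In the setting of Section 5, one trainable multiplier of $\phi$ per slice restores the least-squares TD solution and its local stability, by Theorem 6.1 with $x=\phi$.

**Limitations and future work.** We use the model of [2], with separate parameters per slice, population gradients and an exact average over the noise. We claim nothing about deep velocity networks. The errors in the proof of Theorem 6.2 decay like $1/\log K$. It therefore rules out a general convergence theorem but does not establish failure at practical $K$. We have not proved attraction for $\gamma>1/20$, and global convergence for $P=0$ remains open.

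# Appendices

## A Proof of the Normal Form (Lemma 3.1)

The residual in $\mathcal L_k$ is
$$\big[u_k^\top x-(1-t_kv_k)y\big]+\big[1+(1-t_k)v_k\big]z.$$
The two terms are orthogonal, and $1-g_k=t_k(1+(1-t_k)v_k)$. This gives (1).

For $k\ge1$ we have $\frac{k}{k+1}(1+v_k/K)=1-\alpha_kg_k$. Averaging the Euler step over $z$ and dividing by $t_{k+1}$ gives (2). Unrolling gives the formulas for $f$ and $b_k$. Finally, $\sum_kb_kg_k$ telescopes to $1-\prod_{j\ge0}(1-\alpha_jg_j)=1$. ∎

For fixed $y$, each $J_k$ is a strictly convex quadratic in the parameters of its slice. Its minimizer is
$$\phi_k=g_k\Pi y,\qquad g_k=\frac{n_k}{n_k+\|y-\Pi y\|^2}.\tag{5}$$

## B Analysis of Feature Reweighting (Theorem 4.1)

Write $\omega_k=n_k/(n_k+q)=\sigma^2(1-t_k)^2/V(t_k)$.

**Part (a).** By (3) and (4),
$$\langle y,y-f\rangle=\sum_kb_k\big(g_kq-\langle\phi_k,y\rangle\big)=\sum_kb_k\omega_k\langle y,y-\phi_k\rangle.$$
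Since $\min V=\sigma^2q/(\sigma^2+q)$, we have $\omega_k\le(1-t_k)(q+\sigma^2)/q$. Apply Cauchy–Schwarz and the identity $\|f\|^2-\|y\|^2-\|y-f\|^2=-2\langle y,y-f\rangle$.

**Part (b).** Let $\kappa=\langle\phi(1),y\rangle/q>0$. By (4),
$$g_j=g(t_j),\qquad 1+\frac{v_j}K=1-\frac{h(t_j)}{K-j},$$
where $g$ and $h$ are continuous on $[0,1]$, independent of $K$, and satisfy $g(1)=h(1)=\kappa$. Choose $0<\kappa_0<\min(1,\kappa)$ and $\tau<1$ with $h\ge\kappa_0$ on $[\tau,1]$.

Any product of factors with $t_j<\tau$ is bounded uniformly in $K$. So is any product of factors with $K-j\le\max|h|$. Every other factor lies in $[0,1-\kappa_0/(K-j)]$. Hence
$$|b_k|\le C(K-k)^{-1-\kappa_0}.$$
It follows that $\beta_K=O(K^{-\kappa_0})$, that $\sum|b_k|$ is bounded, and that $\sum_{t_k\le\tau'}|b_k|\to0$ for each $\tau'<1$. By (3),
$$f-\frac{\phi(1)}\kappa=\sum_kb_k\Big(\phi(t_k)-g(t_k)\frac{\phi(1)}\kappa\Big).$$
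The bracket is continuous in $t_k$ and vanishes at $1$, so the sum tends to zero. For a constant curve, these bounds are uniform when $(q,\kappa)$ ranges over a compact subset of $(0,\infty)^2$.

**Part (c).** By (5), $\phi_k=\varpi_k\phi$ with $\varpi_k=n_k/(n_k+R)$. Thus
$$\Lambda_K=\sum_kb_k\varpi_k,\qquad g_k=\varpi_k\,\frac{n_k+R+c}{n_k+q}.$$
If $c<q-R$, then $g_k<\varpi_k\le1$ for $k\ge1$. All $b_k$ are then positive, and $\Lambda_K>\sum b_kg_k=1$. Each $g_k$ with $k\ge1$ increases strictly with $c$, so $\Lambda_K$ decreases strictly.

For $R=0$ and $c>0$, the limit follows from (b). For $R=0$ and $c\le0$, monotonicity gives $\liminf\Lambda_K\ge q/\tilde c$ for every $\tilde c\in(0,q)$.

For $R>0$, put $U(t)=t^2R+\sigma^2(1-t)^2$ and $u(t)=\sigma^2(1-t)/U(t)$. By (4), $\Lambda_K$ is the Euler approximation to $m(1)$ for
$$\partial_tm=vm+u,\qquad m(0)=0,\qquad v=\frac{\partial_tV}{2V}-\frac{tcu}V.$$
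The coefficients are smooth on $[0,1]$, so $\Lambda_K\to\int_0^1u(t)\exp(\int_t^1v)\,dt$. Direct differentiation gives $\partial_t\log(V/U)=2(q-R)tu/V$. Therefore
$$\exp\Big(\int_t^1v\Big)=\sqrt{\frac RU}\,\Big(\frac{RV}{qU}\Big)^{\frac12\left(\frac c{q-R}-1\right)}.$$
Substitute $s=t\sqrt{R/U}$. Then $ds=u\sqrt{R/U}\,dt$ and $RV/U=R+(q-R)s^2$, which gives the stated integral. ∎

## C TD Learning with Frozen Features (Theorem 5.1)

Write $q=\|y_\lambda\|^2$, $c=\langle\phi,y_\lambda\rangle$ and $\kappa=c/q$. As $|\lambda|\to\infty$,
$$q=\gamma^2\lambda^2+O(|\lambda|),\qquad c=\gamma\rho\lambda+O(1),\qquad \kappa\lambda\to\rho/\gamma.$$
We have $T_K=\sum b_k$ and $g_k=\omega_k+(1-\omega_k)\kappa$. If $\kappa<1$, then $\kappa\le g_k\le1$ and $b_k\ge0$. In that case (3) gives $T_K\ge1$, and also $T_K\le1/\kappa$ when $\kappa>0$.

**Part (a).** For large positive $\lambda$, we get $T_K\le1/\kappa=(\gamma/\rho+o(1))\lambda<\lambda$. For large negative $\lambda$, we get $T_K\ge1>\lambda$.

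**Part (b).** The quadratic $q-\lambda c$ has leading coefficient $\gamma(\gamma-\rho)>0$, so $\lambda_0$ exists. It suffices to check both inequalities along sequences with $K\to\infty$ on which $\lambda$ either converges or tends to infinity.

Suppose $\lambda$ converges to a point of $[\lambda_0,\infty)$. There $q>0$ and $q>\lambda c$. If $c>0$, locally uniform convergence in Theorem 4.1(b) gives $T_K\to q/c>\lambda$. If $c\le0$, monotonicity in $c$ gives $T_K\to\infty$.

Now suppose $\lambda\to\infty$. Put $k_0=\lceil K/2\rceil$ and $A=\sum_{k\ge k_0}\alpha_k=\log K+O(1)$. For $k\ge k_0$ we have $\alpha_k\le2/(K-k)$ and $\omega_k\le4\sigma^2(1-t_k)^2/q$. So both $\sum_{k\ge k_0}\alpha_k\omega_k$ and $\sum_{k\ge k_0}\alpha_k^2g_k^2$ tend to zero. Uniformly in $k\ge k_0-1$,
$$\prod_{j>k}(1-\alpha_jg_j)=(1+o(1))\exp\Big(-\kappa\sum_{j>k}\alpha_j\Big).$$
Since $\kappa\to0$, comparison with an integral gives
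$$\frac1\lambda\sum_{k\ge k_0}b_k=(1+o(1))\int_0^{A/\lambda}e^{-\kappa\lambda s}\,ds.\tag{6}$$
The constant $L$ satisfies $\int_0^{1/L}e^{-ps}ds=1$. If $\lambda\le(L-\varepsilon)\log K$, then (6) has lower limit greater than $1$. The remaining $b_k$ are nonnegative, so $T_K>\lambda$.

If $\lambda\ge(L+\varepsilon)\log K$, then (6) has upper limit less than $1$. It remains to show that $\sum_{k<k_0}b_k=o(\lambda)$. Write $\ell_k=l_k\phi$, so that this sum equals $l_{k_0}\prod_{j\ge k_0}(1-\alpha_jg_j)$. The product is bounded because $\kappa A$ is.

While $n_k\ge q$ we have $g_k\ge1/3$, and (2) keeps $l_{k+1}\in[0,3]$. The other indices $k<k_0$ satisfy $t_k>\sigma/(2\sqrt q)$ and $\alpha_k\le2/(k+1)$, so their $\alpha_k$ sum to $O(\log\lambda)$. Since $g_k\ge-|\kappa|=-O(1/\lambda)$, equation (2) gives $l_{k_0}=O(\log\lambda)$. ∎

## D Local Stability (Theorem 6.1)

### D.1 The equilibrium

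Each $J_k$ is strictly convex. The parameters are therefore at rest, or return to their starting point after one period, exactly when (5) holds. Then (3) gives $f=\Pi y$. The map $f\mapsto\Pi(r+\gamma f')$ is a $\gamma$-contraction, so the equilibrium exists and is unique.

Below, all quantities without hats are evaluated at the equilibrium. Put $e=y-f_\star$ and $R=\|e\|^2$. Then $g_k=n_k/(n_k+R)\in(0,1]$ and $\ell_k=f_\star$. By (3), the numbers $\pi_k=b_kg_k$ form a probability vector.

> **Lemma D.1.** $\sum_k\pi_k(1-g_k)\le1/2$.

*Proof.* This is trivial if $R=0$. Otherwise let $s_k=1-g_k=R/(R+n_k)$, with $n_K=0$ and $s_K=1$. The sum equals $S_K$, where
$$S_1=0,\qquad S_{k+1}=(1-\alpha_kg_k)S_k+\alpha_kg_ks_k.$$
For $k\ge1$, we have $n_{k+1}=(1-\alpha_k)^2n_k\le(1-\alpha_k)n_k$. Hence $s_k\le(1-\alpha_kg_k)s_{k+1}$. If $S_k\le s_k/2$, then
$$S_{k+1}\le\tfrac12(1+\alpha_kg_k)s_k\le\tfrac12s_{k+1}.$$
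Induction gives $S_K\le1/2$. ∎

### D.2 Consequences of an unstable mode

Let $\theta_k=((1-t_k)u_k,g_k)$ for $k\ge1$, and $\theta_0=u_0$. Training reads
$$\dot\theta_k=-D_kG_k,\qquad G_k=\tfrac12\nabla_{\theta_k}J_k=A_k(y)\big(\theta_k-\theta_k^\circ(y)\big),$$
where $D_k$ is constant, diagonal and positive, $A_k\succ0$, and $\theta_k^\circ$ is the minimizer (5). Hats denote first-order perturbations, which may be complex.

Suppose the linearization is not exponentially stable. We claim that some $\hat\theta\ne0$ satisfies
$$\operatorname{Re}\,\hat\theta_k^{*}\hat G_k\le0\ \text{ for all }k,\qquad\|\hat y\|\le\gamma\|\hat f\|.\tag{7}$$

For $P=0$, take an eigenvector whose eigenvalue $\zeta$ has $\operatorname{Re}\zeta\ge0$. Then $\hat G_k=-\zeta D_k^{-1}\hat\theta_k$ and $\hat y=\gamma\hat f'$, which gives (7).

For $P>0$, take an eigenvector of the period map with $|\zeta|\ge1$. Let the perturbation be $\zeta^{-1}\hat\theta$ at the start of a period and $\hat\theta$ at its end. Then $\hat y=\gamma\zeta^{-1}\hat f'$. Solving the linearized flow backward from the end of the period gives
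$$(\zeta^{-1}-1)\hat\theta_k=M_k\hat G_k,\qquad M_k=\int_0^PD_k^{1/2}e^{sD_k^{1/2}A_kD_k^{1/2}}D_k^{1/2}\,ds\succ0.$$
Since $\operatorname{Re}\zeta^{-1}\le1$, we again obtain (7).

### D.3 There is no such mode

Put $p_k=(\hat\phi_k-\hat g_kf_\star)/g_k$ and $\nu_k=\hat g_k/g_k$. Linearizing (2) gives $\hat f=\sum_k\pi_kp_k$.

For $k\ge1$, the two components of $G_k$ are
$$\mathbb E[x(\phi_k-g_k\Pi y)]\qquad\text{and}\qquad-\langle\Pi y,\phi_k-g_k\Pi y\rangle+g_k\|y-\Pi y\|^2-n_k(1-g_k).$$
The quantity $\phi_k-g_k\Pi y$ vanishes at equilibrium, and its perturbation is $g_k(p_k-\Pi\hat y)$. Therefore
$$g_k^{-2}\,\hat\theta_k^*\hat G_k=\langle p_k,p_k-\Pi\hat y\rangle+(R+n_k)|\nu_k|^2+2\bar\nu_k\langle e,\hat y\rangle.$$
The first term has real part at least $\frac12\|p_k\|^2-\frac12\|\Pi\hat y\|^2$. The other two together have real part at least
$$-\frac{|\langle e,\hat y\rangle|^2}{R+n_k}\ge-(1-g_k)\|\hat y-\Pi\hat y\|^2.$$
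So (7) implies
$$\|p_k\|^2\le\|\Pi\hat y\|^2+2(1-g_k)\|\hat y-\Pi\hat y\|^2.$$
This also holds for $k=0$, where only the first term is present. By convexity and Lemma D.1,
$$\|\hat f\|^2\le\sum_k\pi_k\|p_k\|^2\le\|\hat y\|^2\le\gamma^2\|\hat f\|^2.$$
Thus $\hat f=\hat y=0$. Then $\hat G_k=A_k\hat\theta_k$, and (7) forces $\hat\theta=0$, a contradiction. ∎

## E Construction of the Cycle (Theorem 6.2)

Here all features and targets are scalars. Put $\omega_k(y)=n_k/(n_k+y^2)$. Let $F(\phi,y)$ be the prediction with features $\phi=(\phi_k)$ and the optimal gains $g_k=(n_k+y\phi_k)/(n_k+y^2)$. We choose $K$ large, then $\epsilon=2\eta_u$ small, then $\eta_v$ large.

### E.1 Reduction to an averaged system

**Fast gains.** During one period, the pair $(\phi_k-y,\,g_k-1)$ solves a linear system with matrix
$$-\begin{pmatrix}\epsilon&-\epsilon y\\-\eta y&\eta(n_k+y^2)\end{pmatrix},\qquad\eta=2\eta_vt_k^2\quad(k\ge1).$$
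As $\eta_v\to\infty$, one eigenvalue tends to $-\infty$, with eigenvector tending to $(0,1)$. The other tends to $-\epsilon\omega_k(y)$, with eigenvector tending to $(1,y/(n_k+y^2))$. In the limit, the gains end each period at their optimum, and
$$\phi_k^+=y+e^{-\epsilon\omega_k(y)}(\phi_k-y),\qquad y^+=r+\gamma F(\phi^+,y).\tag{8}$$
The convergence is uniform for $y$ in a complex neighborhood of any real point. So the period map converges locally in $C^1$.

The limiting period map is the composition $(\phi,g)\mapsto(\phi,y)\mapsto(\phi^+,g^+)$, and (8) composes the same two maps in the other order. Their cycles correspond and have the same nonzero multipliers. A cycle with no multiplier equal to $1$ persists under small $C^1$ perturbations, as does exponential stability. It therefore suffices to study (8).

**Slow features.** The second iterate of (8) has the form $(\phi+\epsilon h,\Psi)$, with $h$ and $\Psi$ smooth in $(\phi,y,\epsilon)$. At $\epsilon=0$ and $y=y_1$, the equations $h=0$ and $\Psi=y_1$ read
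$$h_k=\sum_{i=1,2}\omega_k(y_i)(y_i-\phi_k)=0,\qquad y_2=r+\gamma F(\phi,y_1),\qquad y_1=r+\gamma F(\phi,y_2).\tag{9}$$
Suppose (9) has a solution with $y_1\neq y_2$ and $|\partial_y\Psi|<1$. Put
$$\mathcal A=\partial_\phi h+\partial_yh\,(1-\partial_y\Psi)^{-1}\partial_\phi\Psi.$$
If $\mathcal A$ is invertible, the implicit function theorem gives a nearby two-cycle for small $\epsilon$. Its multipliers are $\partial_y\Psi+o(1)$ and $1+\epsilon(s+o(1))$, where $s$ ranges over the eigenvalues of $\mathcal A$. None equals $1$, and the cycle is stable if every such $s$ has $\operatorname{Re}s<0$.

### E.2 Solving the averaged system

Let $a$ range over a compact subset of $(0,\infty)$, and put $\delta=a/\log K$. Set $y_1=1$ and $y_2=-1+2\delta$. All estimates below are uniform in $k$ and $a$. The first equation in (9) gives
$$\phi_k=\frac{(y_1+y_2)(n_k+y_1y_2)}{2n_k+y_1^2+y_2^2}=-\delta+O\big(\delta(1-t_k)+\delta^2\big).$$

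Fix these features, and let $y$ range over small fixed complex discs around $\pm1$. Put $V_y(t)=t^2y^2+\sigma^2(1-t)^2$. By (4),
$$\frac{v_j}K=\frac{\partial_tV_y(t_j)}{2KV_y(t_j)}+\frac{\delta}{y(K-j)}+O\Big(\frac\delta K+\frac{\delta^2}{K-j}\Big).$$
Write $N=K-k$ and $W_y(t)=\sqrt{V_y(1)/V_y(t)}=1+O(1-t)$. Summing logarithms gives
$$\prod_{j>k}\Big(1+\frac{v_j}K\Big)=(1+O(\delta))\,W_y(t_k)\,N^{\delta/y}.\tag{10}$$
By (3), for $k\le K-1$,
$$\sum_{j<k}b_j\phi_j=-\delta\sum_{N<i\le K}i^{\delta/y-1}+O(\delta)=y\big(N^{\delta/y}-K^{\delta/y}\big)+O(\delta).\tag{11}$$
The last slice contributes $O(\delta)$, so
$$F(\phi,y)=y\big(1-e^{a/y}\big)+O(\delta).\tag{12}$$

It follows that
$$\frac{y_1-y_2}{F(\phi,y_2)-F(\phi,y_1)}=\frac1{\cosh a-1}+O(\delta).$$
Let $a_*>0$ solve $\cosh a_*=1+1/\gamma$. For large $K$, the intermediate value theorem gives $a=a_*+O(\delta)$ for which this ratio equals $\gamma$. Setting $r=y_1-\gamma F(\phi,y_2)$ solves (9). By (12), both predictions are negative and $r>0$. From now on we write $a$ for $a_*$, which changes the estimates only by $O(\delta)$.

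### E.3 Derivatives along the cycle

Cauchy's estimate applied to (12) gives $\partial_yF(\phi,y_i)=\chi_i+O(\delta)$, where
$$\chi_1=1-e^a+ae^a,\qquad\chi_2=1-e^{-a}-ae^{-a}.$$
Thus $\partial_y\Psi=\mu+O(\delta)$ with $\mu=\gamma^2\chi_1\chi_2$. Expanding in power series,
$$\chi_1\chi_2=\sum_{j\ge2}\frac{(4j-2)a^{2j}}{(2j)!},\qquad\gamma^{-2}=(\cosh a-1)^2=\sum_{j\ge2}\frac{(2^{2j-1}-2)a^{2j}}{(2j)!}.$$
Comparing coefficients shows that $0<\mu<1$.

Next, (2) gives $\partial_{\phi_k}F=b_k\big(1-y\ell_k/(n_k+y^2)\big)$ for $k\ge1$, and $\partial_{\phi_0}F=b_0$. Also
$$t_k\ell_k=\frac{\sum_{j<k}b_j\phi_j}{\prod_{j\ge k}(1+v_j/K)}.$$
Using (10) and (11),
$$\frac{y\ell_k}{n_k+y^2}=t_kW_y(t_k)\big(1-(K/N)^{\delta/y}\big)+O(\delta)=1-(K/N)^{\delta/y}+O(\delta).$$
The last step holds because $(N/K)\log(K/N)$ is bounded. Hence, with sign $+$ for $i=1$ and $-$ for $i=2$,
$$\partial_{\phi_k}F(\phi,y_i)=(1+O(\delta))\,e^{\pm a}d_k,\qquad d_k=\frac1{(K-k)\sqrt{V_1(t_k)}}.\tag{13}$$

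### E.4 The spectrum of $\mathcal A$

Suppose $\mathcal A\hat\phi=s\hat\phi$ with $\hat\phi\ne0$ and $\operatorname{Re}s\ge0$. Let $\xi_1,\xi_2$ be the perturbations of $y_1,y_2$ determined by the last two equations in (9). Put
$$X=\xi_1+\xi_2,\qquad|\xi|=|\xi_1|+|\xi_2|,\qquad Y=\sum_kd_k\hat\phi_k,\qquad Z=\sum_kd_k|\hat\phi_k|.$$
Solving those two linearized equations with (13) gives
$$\xi_1=\frac{\gamma(e^{-a}+\gamma\chi_2e^{a})}{1-\mu}Y+O(\delta Z),\qquad\xi_2=\frac{\gamma(e^{a}+\gamma\chi_1e^{-a})}{1-\mu}Y+O(\delta Z).$$
Since $\chi_2e^a+\chi_1e^{-a}=2/\gamma$, we obtain
$$X=\Gamma Y+O(\delta Z),\qquad|\xi|=O(|X|+\delta Z),\qquad\Gamma=\frac{2+4\gamma}{1-\mu}.\tag{14}$$

Write $\omega_k=\omega_k(1)$ and $\tau_k=\omega_k(y_1)+\omega_k(y_2)=2\omega_k(1+O(\delta))$. Differentiating $h_k$ gives
$$(s+\tau_k)\hat\phi_k=\omega_k\big[(2\omega_k-1)X+O(\delta|\xi|)\big].\tag{15}$$
Define
$$H(s)=\sum_k\frac{d_k\omega_k(2\omega_k-1)}{s+\tau_k},\qquad M(s)=\sum_k\frac{d_k\omega_k}{|s+\tau_k|}=O(\log K)=O(1/\delta).$$
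Equations (14) and (15) give $Z\le(1+O(\delta))M|X|+O(\delta)Z$. For large $K$ this yields $Z\le2M|X|$, so $X\ne0$ and $|\xi|=O(|X|)$. Then (15) gives $Y=HX+O(\delta M|X|)$, and (14) gives $|1-\Gamma H|=O(\delta M)$.

Split $H=H_+-H_-$ according to the sign of $2\omega_k-1$. The numbers $1/(s+\tau_k)$ all lie in one quadrant of the right half-plane. So $\operatorname{Re}H_-\ge0$, and the indices with $\omega_k<1/4$ contribute at most $2\sqrt2\,|H_-|$ to $M$. The other indices have $t_k$ bounded away from $1$ and contribute $O(1)$. Therefore, uniformly in $s$,
$$\big|1+\Gamma H_-(s)-\Gamma H_+(s)\big|=O(\delta)\,\big(1+|H_-(s)|\big).\tag{16}$$

Finally, $|H_+(s)|\le H_+(0)$, which is a Riemann sum up to a factor $1+O(\delta)$. Substitute $w=t/\sqrt{V_1(t)}$, so that $\omega=1-w^2$ and $dw=\omega\,dt/((1-t)\sqrt{V_1})$. This gives
$$H_+(0)\to\frac12\int_0^{1/\sqrt2}\frac{1-2w^2}{1-w^2}\,dw=\frac{\sqrt2-\log(1+\sqrt2)}2<0.267.$$

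**Existence for every $\gamma$.** The sum $H_-(0)$ grows like $\log K$, while $H_+(0)$ is bounded. So (16) fails at $s=0$ for large $K$, and $\mathcal A$ is invertible.

**Stability for $\gamma\le1/20$.** We have $0<\chi_2<1$, $\chi_1<ae^a$ and $e^a<2+2/\gamma$. Hence
$$\mu<2\gamma(1+\gamma)\log(2+2/\gamma)\le0.105\log42<0.4,$$
because the middle expression increases with $\gamma$ on $(0,1/20]$. Thus $\Gamma<11/3$, and $\Gamma|H_+(s)|<0.98$ for large $K$. Since $\operatorname{Re}H_-\ge0$, the left side of (16) is at least $0.02\max(1,\Gamma|H_-|)$. This contradicts (16) for large $K$. Every eigenvalue of $\mathcal A$ therefore has negative real part, and Section E.1 completes the proof. ∎
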